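\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Linear Rate of Cyclic Coordinate Descent\\ for SVM Duals Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Cyclic coordinate descent converges linearly on every support vector machine dual, but the known bounds on its rate can be very conservative.
We prove that no amount of computation removes this conservatism.
For every fixed $\eps>0$, no algorithm can distinguish instances with asymptotic rate at most $\eps$ from instances with rate at least $1-\exp(-p^{1/4})$, where $p$ is the number of examples.
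This holds for linear SVMs with rational data and a positive definite Hessian, both for the worst starting point and for the usual start at zero.
Hence every computable convergence certificate is exponentially pessimistic on some instance, even one that evaluates the exact worst case of many sweeps.
The cause is degeneracy at the boundary: without constraints, or under strict complementarity, the worst-case rate is given by an eigenvalue.
The proof uses clipping to build a delay that is exponentially long and yet creates no slow asymptotic mode.
We also show that every strict upper bound on the worst-case rate has a finite certificate, and that the distance of this rate from one is computable up to a factor depending only on $p$.
\end{abstract}

\section{Introduction}

The dual of a hinge-loss support vector machine (SVM) without an intercept is a
convex quadratic on a box, and it is commonly solved one coordinate at a time
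\citep{hsieh2008}. With a fixed cyclic order this is the projected
Gauss--Seidel method, which converges linearly
\citep{luotseng1992,wanglin2014}. Every ordered training set therefore has a
rate $\rho_*<1$: the long-run factor by which a sweep reduces the objective gap,
from the worst starting point. One would like to obtain this number from the data.

\citet{gladin2026} make progress in this direction. Their spectral certificate
bounds the worst contraction of one sweep, using the coordinate order and the
boundary margins. It improves greatly on earlier constants, but in their
experiments it is often orders of magnitude away from the values found by
search, and they list this conservatism among the remaining limitations. It is
natural to expect that more computation would lead to the true rate. One could
evaluate the one-sweep factor exactly, or treat many sweeps together. Without
constraints a single eigenvalue computation suffices.

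We show that under box constraints every such approach fails. It is undecidable
whether a given instance gains many digits per sweep or needs
$\exp(p^{1/4})$ sweeps per digit.

The proof makes cyclic coordinate descent (CD) run a Turing machine while it
converges. Between two machine steps, the configuration passes through a long
delay. An infinite computation then gives slow convergence. The difficulty is
to obtain fast convergence from \emph{every} starting point when all
computations halt. A long delay needs directions of very small curvature, which
normally carry slow modes of their own. Moreover, most starting points encode
no configuration, and a continuous map cannot sharply separate valid encodings
from corrupted ones.

We prove three results.
\begin{itemize}
\item The rate cannot be estimated by any algorithm, either within an additive
error below $1/2$ or within a factor $\exp(p^\alpha)$, $\alpha<1/3$, of its
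distance from one (Theorem~\ref{thm:main} and Corollary~\ref{cor:cert}).
\item Clipping can hold a signal for order $2^L$ sweeps in $O(L^3)$
coordinates, while every trajectory eventually decays at a prescribed fast rate
(Lemma~\ref{lem:line}). This is the source of the exponential gap.
\item The rate is the infimum of computable multi-sweep bounds, and $1-\rho_*$
is computable within a factor depending only on $p$ (Theorem~\ref{thm:positive}).
A multiplicative gap must therefore depend on the dimension, as ours does.
\end{itemize}

\subsection{Related work}

\paragraph{Rates of cyclic coordinate descent.}
\citet{iusem1990} bound the asymptotic error constant of Hildreth's method, and
\citet{wanglin2014} give a global factor for SVM duals. For a positive definite
Hessian, \citet{gladin2026} show that the unconstrained Gauss--Seidel factor
bounds every constrained sweep. \citet{park2026} derives an exact variational
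identity for the worst one-sweep factor of composite quadratic problems, taken
over all linear terms. These results give upper bounds on $\rho_*$. Under a
nondegeneracy condition the iteration is eventually linear, and a spectral
radius governs its local rate \citep{klopfenstein2020}. Our result shows that
this description has no computable extension to degenerate instances. Our delay
starts from the diagonal-plus-rank-one Hessians studied by \citet{sunye2021}
and \citet{leewright2019}, and adds graded curvatures and clipping.

\paragraph{Undecidability in dynamical systems.}
We use the standard encoding of Turing machines by piecewise affine maps
\citep{moore1990,koiran1994}. The closest result is that of \citet{blondel2001},
who prove that stability of saturated linear systems is undecidable. From them
we take the use of Hooper's theorem to handle all initial states.
\citet{gamarnik2010} prove undecidability of stability, from a given start, for
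reflected paths in an orthant. Graded weights have been used to simulate
directed computations in symmetric networks \citep{sima2003}. In our setting
the energy is strictly convex, linear convergence is guaranteed, and only its
speed is in question. The conclusion also differs from what holds for the joint
spectral radius, where comparison with one is undecidable \citep{blondel2000}
but approximation to any accuracy is possible \citep{blondel2005}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, and
$\|\cdot\|_2$ for the Euclidean norm. The \emph{mass} of a nonnegative vector
is its $\ell_1$ norm. Distances to boxes use the maximum norm, and
$(t)_+=\max\{t,0\}$.

\section{Problem and cyclic updates}

Consider
\begin{equation}
 \min_{x\in\cB} f(x),\qquad f(x)=\tfrac12x^\top Hx-a^\top x,\qquad
 \cB=\prod_{i=1}^p[0,r_i],
 \label{eq:problem}
\end{equation}
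with rational data and $H\succ0$. We call \eqref{eq:problem} an \emph{SVM dual}
if $a=\bm1$ and all $r_i$ equal a common penalty $C$. By an $LDL^\top$
factorization and the four-square theorem, $H$ is the Gram matrix of computable
rational vectors. Such an instance is therefore the dual of a linear SVM with
rational features and any prescribed labels.

A sweep $\cC$ minimizes $f$ exactly over each coordinate, in the order
$1,\ldots,p$. Let $x_*$ be the optimizer and $\Delta(x)=f(x)-f(x_*)$. Define
\[
 \rho(x)=\limsup_{k\to\infty}\Delta(\cC^k(x))^{1/k},\qquad
 \rho_*=\sup_{x\in\cB}\rho(x),\qquad
 \chi_k=\sup_{x\in\cB\setminus\{x_*\}}\frac{\Delta(\cC^k(x))}{\Delta(x)}.
\]
Thus $\rho_*$ is the root-convergence factor of \citet{ortega1970} for the
objective gap, and $\chi_1$ is the one-sweep factor of \citet{gladin2026}.
Their Theorem~2 gives $\chi_1<1$, so
$\rho_*\leq\chi_k^{1/k}\leq\chi_1<1$. The map $\cC^k$ is piecewise affine with
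rational coefficients. Each $\chi_k$ is consequently a real algebraic number
that can be computed by quantifier elimination \citep{tarski1951}.

\section{Uncomputability of the rate}

A configuration of a Turing machine consists of a state, a head position, and
an arbitrary two-sided infinite tape. A machine is \emph{mortal} if it halts
from every configuration. \citet{hooper1966} proved that mortality is undecidable.

\begin{theorem}
\label{thm:main}
Fix rational numbers $\eps\in(0,1/2)$ and $\alpha\in(0,1/3)$. There is an
algorithm that converts a Turing machine into an SVM dual with rational data,
$H\succ0$, and $p$ as large as desired, such that the following hold.
\begin{enumerate}
\item[(a)] If the machine is mortal, then $\rho_*\leq\eps$. Otherwise
$\rho_*\geq1-\exp(-p^\alpha)$.
\item[(b)] If the machine halts on the blank tape, then $\rho(0)\leq\eps$.
Otherwise $\rho(0)\geq1-\exp(-p^\alpha)$.
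\end{enumerate}
Hence no algorithm distinguishes the two alternatives in (a), or the two in (b).
\end{theorem}
\noindent\emph{Proof sketch.} Section~\ref{sec:line} constructs the delay.
Section~\ref{sec:machine} connects ten copies of it so that each passage
performs one machine step. A step takes at least $2^L/6$ sweeps and scales the
signal by $\exp(-O(L^4))$. A trajectory that performs only finitely many steps
has rate at most $\eps$. Two more coordinates turn the construction into an SVM
dual. Appendix~\ref{app:main} completes the proof.

\subsection{Consequences and scope}

A \emph{certificate} is any algorithm that terminates on every SVM dual and
returns a valid upper bound on $\rho_*$, as a rational or real algebraic number.
Its running time is unrestricted.

\begin{corollary}
\label{cor:cert}
Let $\eps$ and $\alpha$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] No algorithm estimates $\rho_*$ within a fixed additive error less
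than $1/2$, or $1-\rho_*$ within a factor $\exp(p^\alpha)$.
\item[(b)] For every certificate there are arbitrarily large SVM duals with
$\rho_*\leq\eps$ on which it returns at least $1-\exp(-p^\alpha)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) with an exponent $\alpha'\in(\alpha,1/3)$ and
large $p$. For small $\eps$, either estimate in (a) would decide mortality.
If (b) failed, mortality could be decided by comparing the certificate with a
rational number strictly between $1-\exp(-p^\alpha)$ and $1-\exp(-p^{\alpha'})$.
\end{proof}

The constant answer $1/2$ is thus optimal in additive error. Part (b) covers
the spectral certificate, the exact factor $\chi_1$, and $\chi_k^{1/k}$ when $k$
is any computable function of the instance.

Some information about $\rho_*$ remains computable. Let $K$ be the
\emph{critical cone}, consisting of the feasible directions $\xi$ at $x_*$ with
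$\xi_i=0$ whenever $\nabla_if(x_*)\ne0$. If $K=\{0\}$, then $\rho_*=0$.

\begin{theorem}
\label{thm:positive}
For every instance of \eqref{eq:problem}, $\rho_*=\inf_k\chi_k^{1/k}$.
If $K\ne\{0\}$, the computable number
$\nu=\min\{\xi^\top H\xi:\xi\in K,\ \sum_iH_{ii}\xi_i^2=1\}$ satisfies
\[
 \frac{\nu}{2p^2}\leq1-\rho_*\leq16\,(256p^2)^{p2^p}\,\nu .
\]
\end{theorem}

Appendix~\ref{app:positive} gives the proof. Every true inequality $\rho_*<q$
can therefore be verified by examining enough sweeps. By
Theorem~\ref{thm:main}, there is no computable bound on how many are needed.

Our instances violate strict complementarity, and they must. Otherwise $K$ is a
subspace, and $\rho_*$ is the squared spectral radius of the Gauss--Seidel
matrix on the free coordinates. Their coefficients also span many orders of
magnitude. The theorem limits guarantees that cover all instances; it makes no
claim about typical datasets.

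\section{Clipping gives a long delay with a fast tail}
\label{sec:line}

Fix an integer $\kappa\geq2$ such that $\lambda:=3/(\kappa+3)$ satisfies
$\lambda^2\leq\eps$. Let $L$ be an integer, sufficiently large in terms of
$\kappa$, and put
\[
 m=96\kappa L^2,\qquad \beta=4^{-L},\qquad
 h_j=2^{j-L}\quad(1\leq j\leq L),\qquad h_{L+1}=\kappa .
\]
Constants in $O(\cdot)$ depend only on $\kappa$. We write $O^*(X)$ for a
quantity of norm at most $\exp(O(L^3))X$.

A \emph{line} consists of $(L+1)m$ nonnegative \emph{cells}, divided into
$L+1$ consecutive levels of size $m$. The first $L$ levels are \emph{slow} and
the last is \emph{fast}. Let $j(i)$ be the level of cell $i$. For a state
$y\geq0$ and an input $v\in\R$, define $y^+=\Phi(y,v)$ by $W_0=v$ and
\begin{equation}
 \begin{gathered}
 y_i^+=\frac{(2y_i+W_{i-1}-I_i)_+}{2+h_{j(i)}},\qquad W_i=W_{i-1}+y_i-y_i^+,\\
 I_i=\sum_{j(i')<j(i)}\beta^{j(i')}y_{i'}^+
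      +\beta^{j(i)}\sum_{j(i')>j(i)}y_{i'} .
 \end{gathered}
 \label{eq:line}
\end{equation}
Lemma~\ref{lem:realize} will realize this update by coordinate minimization.
The quantity $W_i$ is the flow past cell $i$, and mass in level $j$ advances by
about $h_j$ cells per sweep. Without the \emph{inhibition} $I_i$, the first
level would leave a very slowly decaying tail. The inhibition lets the mass
downstream clip this tail to exactly zero.

Abbreviate $\Phi(y)=\Phi(y,0)$. Let $z_0=\Phi(0,1)$ and $z_t=\Phi^t(z_0)$ be the
response to a unit pulse. Let $n-1$ be the first time at which its slow levels
are empty, and put $z=z_n$ and $\dot z=z_n-z_{n-1}$.

\begin{lemma}
\label{lem:line}
The time $n$ is finite, and the following hold.
\begin{enumerate}
\item[(i)] The map $\Phi$ is positively homogeneous and $O^*(1)$-Lipschitz in
$(y,v)$. Also $\|y\|/(\kappa+2)\leq\|\Phi(y)\|\leq\|y\|$, and $\Phi(y,v)=0$
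if $v\leq-2\|y\|$.
\item[(ii)] If the slow mass of $y$ is at most $\beta^L/2$ times its fast mass,
the slow levels of $\Phi(y)$ are empty. On states with empty slow levels,
$\Phi$ acts as a matrix $G$ with $\|G^t\|\leq2^m\lambda^t$.
\item[(iii)] There is $B_L<\infty$ with $\|\Phi^t(y)\|\leq B_L\lambda^t\|y\|$
for all $y\geq0$ and $t\geq0$.
\item[(iv)] We have $n\geq2^L/6$ and $\|G^t\|=O^*(\|z_{n+t}\|)$ for all $t\geq0$.
In particular, $1/\|z\|=O^*(1)$.
\item[(v)] For all $t\ne n$ and $\mu\in\R$, we have $1/\|z-\mu z_t\|=O^*(1)$.
\item[(vi)] If $y^+=\Phi(y,v)$ and $\mu\in\R$, then
$y^+-\mu z=O^*(\|y^+-y-\mu\dot z\|+|v|)$. In particular, $1/\|\dot z\|=O^*(1)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:line}. Parts (iii) and (iv) give the fast tail
and the long delay. Parts (v) and (vi) say that the arrival time $n$ can be
recognized from the displacement in one sweep.

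\section{A convex quadratic whose sweeps run a machine}
\label{sec:machine}

A \emph{switched system} consists of rational boxes
$P_\sigma\subset\{1\}\times[1,2]^3$ and rational $4\times4$ matrices $M_\sigma$,
indexed by a finite set $\Sigma$, together with a rational tolerance $\gamma>0$.
We require that $M_\sigma$ has first row $(1,0,0,0)$, that
$M_\sigma P_\sigma\subset\{1\}\times[1,2]^3$, and that the closed
$\gamma$-neighborhoods of the boxes are disjoint. A \emph{run} is a sequence with
\[
 d^j_1=1,\qquad\dist(d^j,P_{\sigma_j})\leq\gamma,\qquad d^{j+1}=M_{\sigma_j}d^j .
\]
It is \emph{exact} if $d^j\in P_{\sigma_j}$ for all $j$. The first point
determines the maximal run.

An \emph{orbit} of a quadratic form $F$ is a sequence $(\xi^k)$ of sweeps of
exact cyclic minimization, where each variable is declared either free or
nonnegative. Its rate is $\limsup_kF(\xi^k)^{1/k}$.

\begin{proposition}
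\label{prop:sim}
Given a switched system, let $L$ also exceed $|\Sigma|$, $1/\gamma$, and the
absolute values of all entries of the $M_\sigma$. One can compute a positive
definite rational form $F$ in $O(|\Sigma|L^3)$ variables such that:
\begin{enumerate}
\item[(a)] If there is no infinite run, every orbit has rate at most $\lambda^2$.
\item[(b)] Each $d^0\in\bigcup_\sigma P_\sigma$ determines a start $\xi(d^0)$,
which is rational and computable when $d^0$ is rational. Its orbit has rate at
most $\lambda^2$ if the run from $d^0$ is finite. The rate is at least
$1-O(L^42^{-L})$ if that run is infinite and exact.
\end{enumerate}
\end{proposition}

We give the construction here and analyze it in Appendix~\ref{app:orbits}.

\subsection{Lines and switches}

Put $\tau=2^{-L^4}$, so that $O^*(\tau)\to0$ as $L\to\infty$, and let
\[
 \varphi=\tau^{21},\qquad\delta_1=\tau^{22},\qquad\eta=\tau^{35},\qquad\delta_2=\tau^{36}.
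\]
These exponents solve the four relations
\begin{equation}
 \delta_1=\tau\varphi,\qquad\delta_2=\tau\eta,\qquad
 \eta=\tau^2\delta_1^{3/2},\qquad\eta\varphi=\tau^2\delta_2^{3/2}.
 \label{eq:scales}
\end{equation}

\paragraph{Lines.}
Take ten lines $(b,c)$, with \emph{bank} $b\in\{0,1\}$ and channel
$c\in\{0,\ldots,4\}$. Channel $0$ is the \emph{flag}. From now on $y^k$ denotes
the joint state of these lines after sweep $k$, and $s^k=y^k-y^{k-1}$.
For $d\in\R^4$ and a vector $x$ on one line, let $[d,x]_b$ be the joint vector
equal to $d_cx$ on line $(b,c)$ for $c\geq1$, to $\varphi d_1x$ on line $(b,0)$,
and to zero on the other bank.

\paragraph{Tests.}
Let $i_0$ maximize $|\dot z_i|$. Define the linear readouts
\[
 A_b(s)=\bigl(s_{b,c,i_0}/\dot z_{i_0}\bigr)_{c=1}^4,\qquad u_b(s)=A_b(s)_1 .
\]
Write $P_\sigma=\prod_c[d_c^-,d_c^+]$. The \emph{tests} of the \emph{label}
$(b,\sigma)$ are the following linear forms in $s$: all entries of
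$\pm(s-[A_b(s),\dot z]_b)$, and the box tests $d_c^-u_b(s)-A_b(s)_c$ and
$A_b(s)_c-d_c^+u_b(s)$. Let $V_{b,\sigma}(s)\geq0$ be the largest test value.
Each test involves at most two entries of $s$, with coefficients $O^*(1)$.

\paragraph{Switches.}
Each label has two \emph{switches}. A switch has a tolerance $\delta$, one
nonnegative \emph{gate} $g$ for each test $\ell_g$ of its label, and some
nonnegative \emph{writers}. A writer $w$ has an input form $\ell_w$, a target
line, and a gain $\eta_w=\tau^2\delta^{3/2}$.
\begin{itemize}
\item The \emph{data switch} has $\delta=\delta_1$ and four writers of gain
$\eta$. Writer $c$ has input $(M_\sigma A_b(s))_c$ and target $(1-b,c)$.
\item The \emph{flag switch} has $\delta=\delta_2$ and one writer of gain
$\eta\varphi$, with input $u_b(s)$ and target $(1-b,0)$.
\end{itemize}
A sweep updates the lines, then the gates, then the writers:
\begin{align}
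 y^k_{b,c}&=\Phi(y^{k-1}_{b,c},v^k_{b,c}),\qquad
 v^k_{b,c}=\sum_{w\text{ with target }(b,c)}\eta_w(w^{k-2}-w^{k-1}),
 \label{eq:y}\\
 g^k&=\Bigl(\tau\delta g^{k-1}+\ell_g(s^k)-\delta u_b(s^k)
        -\tau\delta\sum\nolimits_ww^{k-1}\Bigr)_+,
 \label{eq:g}\\
 w^k&=\Bigl(w^{k-1}/L+\ell_w(s^k)-\delta^{-1}\sum\nolimits_gg^k\Bigr)_+ .
 \label{eq:w}
\end{align}
The sums in \eqref{eq:g} and \eqref{eq:w} range over the same switch.

A writer that is positive for one sweep sends a negative input followed by a
positive one. The first erases a nearly empty target, and the second writes a
new pulse. The data switch may write corrupted values when its tests are barely
violated. The flag switch is stricter, so a flag is written only together with
exact data. Without new flags the system cannot stay slow.

\subsection{Realization by coordinate minimization}

\begin{lemma}
\label{lem:realize}
There is a positive definite rational form $F$ in the cells, gates, writers,
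and $O(|\Sigma|L^3)$ additional free variables, whose orbits satisfy
\eqref{eq:y}--\eqref{eq:w} for $k\geq2$. After sweep $k\geq1$, the free
variables are fixed linear functions of the other variables at times $k-1$ and
$k$. For every $y^0\geq0$ there is a start, linear in $y^0$ and with zero gates
and writers, for which \eqref{eq:y}--\eqref{eq:w} hold from $k=1$ with $w^{-1}=0$.
\end{lemma}

Appendix~\ref{app:realize} gives the form. Although its Hessian is symmetric,
the position of a free variable in the cyclic order lets one coordinate read
the displacement of another without acting back on it.

\section{Discussion}

For SVM duals, the existence of a linear rate is a theorem, while its value is
beyond any algorithm. Exponential conservatism on some instances is therefore
shared by all certificates of the asymptotic rate. Tight guarantees need a
hypothesis such as strict complementarity, or a finite horizon. We do not know
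the largest undecidable gap: Theorem~\ref{thm:main} gives $\exp(p^\alpha)$ for
every $\alpha<1/3$, and Theorem~\ref{thm:positive} gives a doubly exponential
ceiling. The construction also depends on a fixed order, and leaves open the
case in which the examples are reshuffled before each sweep.

\subsection*{AI use statement}
This manuscript was produced by an AI system. No result relies on numerical computation.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proof of Lemma~\ref{lem:line}}
\label{app:line}

\subsection{Transport and erasure}

Let $v\geq0$ and write $h=h_{j(i)}$. Induction on $i$ in \eqref{eq:line} gives
\begin{equation}
 W_i\geq\frac{hy_i+(1+h)W_{i-1}}{2+h}\geq0,\qquad
 y_i^+=\frac{2y_i+W_{i-1}-\tilde I_i}{2+h},
 \label{eq:flow}
\end{equation}
where $\tilde I_i=\min\{I_i,2y_i+W_{i-1}\}\in[0,I_i]$. After $i$ updates, the
cells hold total mass $\|y\|+v-W_i\leq\|y\|+v$.

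With all $\tilde I_i=0$, the update is the following random transport. A resting
particle leaves its cell with probability $h/(2+h)$. A moving particle stops at
each subsequent cell with probability $1/(2+h)$. In an unbounded level with
parameter $h$, an entering particle thus stops at mean position $h+2$, and then
advances by $h$ per sweep on average. The term $\tilde I_i$ sends an additional
mass $\tilde I_i/(2+h)$ onward from cell $i$. By linearity, it changes $y^+$ by
at most $\tilde I_i$ in norm.

\paragraph{Part (i).}
Homogeneity is immediate. For $v=0$ we have $I_i\leq\beta\|y\|$, so
\[
 \|y\|\geq\|\Phi(y)\|\geq\Bigl(\frac2{\kappa+2}-(L+1)m\beta\Bigr)\|y\|
 \geq\frac{\|y\|}{\kappa+2}.
\]
For two arguments of $\Phi$, let $D_i$ be their distance plus the distance
between the first $i$ outputs. Equation~\eqref{eq:line} gives
$D_i\leq3D_{i-1}$, and $3^{(L+1)m}=O^*(1)$. If $v\leq-2\|y\|$ and the first
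$i-1$ outputs vanish, then $2y_i+W_{i-1}\leq2\|y\|+v\leq0$. Hence all outputs vanish.

\paragraph{Part (ii).}
The same induction, with $I_i$ in place of $-v$, shows for each $j\leq L$ that
\begin{equation}
 \sum_{j(i)\leq j}y_i\leq\frac{\beta^j}2\sum_{j(i)>j}y_i
 \quad\Longrightarrow\quad\text{levels }1,\ldots,j\text{ of }\Phi(y)\text{ are empty}.
 \label{eq:flush}
\end{equation}
In particular, an empty initial group of levels stays empty. With the slow levels
empty, the fast level is uninhibited. Its matrix $G$ is nonnegative, lower
triangular, and Toeplitz, with diagonal $G_0=2/(\kappa+2)$ and subdiagonal
$G_1=\kappa/(\kappa+2)^2$. The displacement $X$ of a particle in one sweep has
\[
 \mathbb E\,2^{-X}=\frac2{\kappa+2}+\frac\kappa{\kappa+2}\cdot\frac1{\kappa+3}=\lambda .
\]
By Markov's inequality, it moves fewer than $m$ cells in $t$ sweeps with
probability at most $2^m\lambda^t$.

\subsection{The slow levels empty one after another}

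Fix $y\ne0$ and put $U(t)=\|\Phi^t(y)\|>0$. Let $t_j$ be the first time at which
levels $1,\ldots,j$ are empty, with $t_0=0$. Suppose $j\leq L$ and
$t_{j-1}<\infty$. For $t\geq t_{j-1}$, let $Y(t)$ be the mass of level $j$,
which is nonincreasing. The integer $\Theta=m/(4h_{j+1})$ satisfies
$h_j\Theta\geq24L^2$ and $\Theta\leq m2^L$.

Number the cells of level $j$ by $1,\ldots,m$ and put $\Psi=\sum_i2^{-i}y_i$.
No flow enters this level, so by \eqref{eq:flow} a sweep decreases $\Psi$ by
$\sum_i2^{-i}(W_i-W_{i-1})\geq\sum_i2^{-i-1}W_i\geq h_j\Psi/6$. Hence
\begin{equation}
 Y(t+r)\leq2^me^{-h_jr/6}Y(t)\qquad(r\geq0).
 \label{eq:drain}
\end{equation}

Now suppose $t+1<t_j$. By \eqref{eq:flush},
\begin{equation}
 Y(t)\geq\beta^jU(t)/3 .
 \label{eq:share}
\end{equation}
From time $t$ on, the inhibition of each cell in level $j+1$ is therefore at most
$\beta^jY(t)+\beta^{j+1}U(t)\leq4\beta Y(t)$. During the next $\Theta$ sweeps,
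the mass $Y(t)-Y(t+\Theta)$ enters that level. Without inhibition its mean
position would be at most $h_{j+1}+2+h_{j+1}\Theta\leq m/2$, so at least half
would remain there. Inhibition removes at most $4\beta m\Theta Y(t)\leq Y(t)/4$.
Thus
\begin{equation}
 U(t+\Theta)\geq Y(t+\Theta)+\tfrac12\bigl(Y(t)-Y(t+\Theta)\bigr)-\tfrac14Y(t)
 \geq\tfrac14Y(t)\geq e^{-2L^2}U(t),
 \label{eq:retain}
\end{equation}
where we used $12\beta^{-L}\leq e^{2L^2}$.

If $t=t_{j-1}+R\Theta$ satisfies $t+1<t_j$ for an integer $R\geq0$, then
\eqref{eq:drain}--\eqref{eq:retain} give
\[
 e^{-2L^2R}\leq U(t)/U(t_{j-1})\leq e^{2L^2}2^me^{-4L^2R}.
\]
This forces $R\leq1+48\kappa$. Hence $t_j-t_{j-1}=O(\Theta)$. Applying
\eqref{eq:retain} to each such window, and (i) to at most one further sweep,
gives $U(t_j)\geq\exp(-O(L^2))U(t_{j-1})$. Therefore
\begin{equation}
 t_L=O(Lm2^L),\qquad U(0)=O^*(U(t_L)).
 \label{eq:empty}
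\end{equation}
Together with (ii), this proves (iii) and the finiteness of $n$.

\subsection{The pulse response}

\paragraph{Part (iv).}
The first cell of $z_0$ is at least $1/3$, and $\|z_t\|\leq1$ for all $t$. This
cell loses at most $(h_1+\beta)/2\leq2^{1-L}$ per sweep, so $n\geq2^L/6$.

Let $S_t$ be the slow mass of $z_t$, and $J_t$ its first fast entry. Since
$S_{n-2}>0$, \eqref{eq:flush} gives $S_{n-3}\geq\beta^L\|z_{n-3}\|/3$. Thus
$1/S_{n-3}=O^*(1)$ by \eqref{eq:empty}. The first fast cell receives flow
$S_{t-1}-S_t$ and inhibition at most $S_t$, so
\[
 (\kappa+2)J_t\geq2J_{t-1}+S_{t-1}-2S_t .
\]
Use this at $t=n-2,n-1,n$, with $S_{n-1}=S_n=0$. It gives $S_{n-3}=O(J_n)$,
and hence $1/J_n=O^*(1)$. The first column of $G^t$ has the largest mass, so
$\|z_{n+t}\|\geq J_n\|G^t\|$.

\paragraph{Part (v).}
Write $J=J_n$, and let $J'\leq1$ be the second fast entry of $z$. For $r\geq1$,
the first two fast entries of $z_{n+r}$ are $G_0^r(J,\,J'+rJG_1/G_0)$. Suppose
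$e=\|z-\mu z_{n+r}\|\leq J/2$ and put $\mu'=\mu G_0^r$. The first entry gives
$|\mu'-1|\leq e/J\leq1/2$. The second gives $\mu'rJG_1/G_0\leq2e/J$.
Hence $e\geq G_1J^2/(4G_0)$, which settles all times after $n$.

For $t<n$, suppose $e=\|z-\mu z_t\|\leq\beta^L\|z\|/4$. Then $\mu\geq\|z\|/2$,
and (ii) applies to $\mu z_t$. The slow levels of $z_{t+1}$ are therefore empty,
so $t\geq n-2$. Applying $\Phi^{n-t}$ yields $z_{2n-t}-\mu z=O^*(e)$.
Divide by $\mu$ and use the previous case.

\paragraph{Part (vi).}
By the Lipschitz bound it suffices to treat $v=0$. Define a linear map by
$(\Lambda s)_i=-(s_i+\sum_{i'\leq i}s_{i'})/h_{j(i)}$, so that
$\|\Lambda\|=O^*(1)$. For $s=y^+-y$, \eqref{eq:flow} reads
\[
 (\Lambda s)_i=y_i^++\tilde I_i/h_{j(i)} .
\]
All $\tilde I_i$ vanish in the sweep from $z_{n-1}$ to $z$, so $\Lambda\dot z=z$.
Thus $e=\|\Lambda s-\mu z\|=O^*(\|s-\mu\dot z\|)$. On slow cells $z=0$ and
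$0\leq y^+\leq\Lambda s$, so the slow mass of $y^+$ is at most $e$. Each fast
cell then has $\tilde I_i\leq e$. This gives $\|y^+-\mu z\|\leq(m+2)e$.
The last claim follows by taking $y=0$, $v=0$, and $\mu=1$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:realize}}
\label{app:realize}

Call the cells, gates, and writers \emph{main variables}, and write $s_x$ for
the displacement of $x$ in its current or latest update. Each free variable
$\psi$ occurs in exactly one term of $F$, a positive multiple of
$(\psi+\ell)^2$ with $\ell$ linear in the main variables. Updating $\psi$ makes
this bracket zero. Until the next update of $\psi$, the bracket equals $\ell$
applied to the displacements made in the meantime. We say that $x$ feels
\emph{damping} $D$ and \emph{force} $v$ if its scalar subproblem contains
$\frac12Ds_x^2-vs_x$.

\paragraph{One-way links.}
Put $\zeta=2^{-L}$. For a cell $y_i$, a gate or writer $x$, and a rational
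$\theta$, consider
\[
 \tfrac12\zeta\bigl(\psi+y_i-(\theta/\zeta)x\bigr)^2 .
\]
Choose one of $y_i,x$ as the source and update $\psi$ just before it. Expanding
the square shows that $y_i$ feels damping $\zeta$ and $x$ feels damping
$\theta^2/\zeta$. The source feels no force. The other variable feels a force
equal to $\theta$ times the latest displacement of the source. Similarly, a term
$\frac12D(\psi+x)^2$, with $\psi$ updated just before a main variable $x$, adds
damping $D$ alone.

\paragraph{The form.}
For each line, include
\begin{equation}
 \tfrac12\sum_ih_{j(i)}y_i^2+\sum_{j(i)<j(i')}\beta^{j(i)}y_iy_{i'}
 +\tfrac12\Bigl(\psi+\sum_iy_i\Bigr)^2,
 \label{eq:Fline}
\end{equation}
with $\psi$ updated just before the first cell. For each switch, put
$\omega=\tau^2\delta$ and $\omega'=\tau^3\delta^3$, and include
\begin{equation}
 \tfrac12(1-\tau\delta)\omega\sum_gg^2+\tfrac12(1-1/L)\omega'\sum_ww^2
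 +\frac{\omega'}\delta\sum_gg\sum_ww .
 \label{eq:Fswitch}
\end{equation}
Use links to give each gate the force $\omega(\ell_g(s)-\delta u_b(s))$ and each
writer the force $\omega'\ell_w(s)$. Link each writer, as the source, to every
cell of its target, with $\theta=-\eta_w$. This takes $O(|\Sigma|L^3)$ links.
The total damping they produce is
\[
 \begin{array}{ll}
 O(L^42^{-L})<1&\text{at a cell},\\[2pt]
 O^*(\omega^2)=O^*(\tau^4\delta^2)<\tau\delta\omega&\text{at a gate},\\[2pt]
 O^*(\omega'^2+\eta_w^2)=O^*(\tau^4\delta^3)<\omega'/L&\text{at a writer}.
 \end{array}
\]
Add pure damping to raise these totals to exactly $1$, $\tau\delta\omega$, and
$\omega'/L$.

\paragraph{The updates.}
The scalar derivative at cell $i$ is now
$h_{j(i)}y_i^++I_i+\sum_{i'<i}s_{i'}+2s_i-v$, with $v$ as in \eqref{eq:y}.
Minimization over $y_i^+\geq0$ gives \eqref{eq:line}. A gate has total curvature
$\omega$, and a writer has total curvature $\omega'$. Since
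$\omega'/(\delta\omega)=\tau\delta$, their updates are \eqref{eq:g} and
\eqref{eq:w}. These formulas hold once every free variable has been updated,
hence for $k\geq2$. They hold for $k=1$ if all brackets, gates, and writers start
at zero. The claim about the values of the free variables is immediate.

\paragraph{Positive definiteness.}
The first two sums in \eqref{eq:Fline} have a strictly diagonally dominant
Hessian, because $(L+1)m\beta<h_1$. In the variables $\sqrt\omega\,g$ and
$\sqrt{\omega'}\,w$, the Hessian of \eqref{eq:Fswitch} has diagonal entries at
least $1/2$. Each row has $O(L^3)$ other entries, of size at most $\sqrt\tau$,
so this Hessian is also positive definite. Every remaining term is a square
with its own free variable. Thus $F$ is positive definite.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:sim}}
\label{app:orbits}

Let $\xi(d^0)$ be the start given by Lemma~\ref{lem:realize} for
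$y^0=[d^0,z_{n-1}]_0$. We apply $\Phi$ to joint states line by line.

\subsection{The lines control the other variables}

Let $Z^k$ be the largest gate or writer after sweep $k$, and put
$E^k=Z^k+Z^{k-1}/L$. By \eqref{eq:y}--\eqref{eq:w}, $v^k=O^*(\eta E^{k-1})$,
and there is $P=O^*(1)$, $P\geq1$, with
\[
 Z^k\leq Z^{k-1}/L+P\|s^k\|,\qquad\|y^k-\Phi(y^{k-1})\|\leq P\eta E^{k-1}.
\]
Consequently
\begin{equation}
 E^k\leq(3/L)E^{k-1}+2P\|y^{k-1}\| .
 \label{eq:E}
\end{equation}
Call $k$ \emph{regular} if $E^k\leq LP\|y^k\|$. If no $k\geq1$ is regular, then
$\|y^k\|\leq E^k\leq(5/L)E^{k-1}$ for $k\geq2$. Such an orbit has rate at most
$(5/L)^2\leq\lambda^2$, and needs no further analysis.

If $k-1$ is regular, Lemma~\ref{lem:line}(i) gives
$\|y^{k-1}\|/(2\kappa+4)\leq\|y^k\|\leq2\|y^{k-1}\|$. Also
$E^k\leq5P\|y^{k-1}\|$ by \eqref{eq:E}, so $k$ is regular. Fix a regular
$k_0\geq1$; for the starts $\xi(d^0)$ take $k_0=0$. For all $k>k_0$,
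\begin{equation}
 Z^k+Z^{k-1}+\|y^{k-1}\|+\|s^k\|=O^*(\|y^k\|),\qquad v^k=O^*(\eta\|y^k\|).
 \label{eq:regular}
\end{equation}
Call a sweep \emph{late} if $k\geq k_0+3$. For the starts $\xi(d^0)$, whose
writers vanish before sweep $1$, call every $k\geq1$ late.

\subsection{When a switch fires}

A switch, and its label, \emph{fires} at $k$ if one of its writers is positive
after sweep $k$. For the label $(b,\sigma)$ under discussion, write
$u=u_b(s^k)$ and $V=V_{b,\sigma}(s^k)$.

\begin{lemma}
\label{lem:fire}
Let $k>k_0$, and consider a switch with label $(b,\sigma)$ and tolerance $\delta$.
\begin{enumerate}
\item[(a)] If it fires at $k$, then $u>0$, $\|y^k\|=O(u)$, and
$V=O^*(\delta u)$. The data $d=A_b(s^k)/u$ satisfy
\begin{equation}
 \dist(d,P_\sigma)=O^*(\delta),\qquad y^k=u[d,z]_b+O^*(\delta u+\|v^k\|).
 \label{eq:shape}
\end{equation}
The last error is always $O^*(\delta_1u)$.
\item[(b)] If it fires at $k$, no other label fires at $k$, and no label fires
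at $k+1$ or $k+2$.
\item[(c)] If $u>0$, $\|y^k\|=O(u)$, and $V\leq\delta u/2$, all its gates vanish at $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Regularity gives $y^k\ne0$. By \eqref{eq:w} and \eqref{eq:regular}, firing
implies $\sum_gg^k=O^*(\delta\|y^k\|)$. By \eqref{eq:g}, every test satisfies
$\ell_g(s^k)\leq g^k+\delta u+\tau\delta\sum_ww^{k-1}$. Hence
$V=O^*(\delta\|y^k\|)$. Lemma~\ref{lem:line}(vi), applied to each line, gives
\[
 y^k=[A_b(s^k),z]_b+O^*(\delta\|y^k\|+\|v^k\|).
\]
This error is $O^*(\delta_1\|y^k\|)$, because $\delta,\eta\leq\delta_1$. The box
tests give $|A_b(s^k)_c|\leq2|u|+V$. Thus $\|y^k\|=O(|u|)$. Line $(b,1)$ is
nonnegative and equals $uz+O^*(\delta_1|u|)$, so $u>0$. The remaining claims follow.

(b) A label with bank $1-b$ cannot fire at $k$, since \eqref{eq:shape} puts
almost all mass in bank $b$. A label $(b,\sigma')$ with $\sigma'\ne\sigma$
cannot fire, since $d$ is within $\gamma$ of only one box. For $r\in\{1,2\}$,
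Lemma~\ref{lem:line}(i) and \eqref{eq:regular} give
$y^{k+r}=u[d,z_{n+r}]_b+O^*(\delta_1u)$. Suppose a label with bank $b'$ fires at
$k+r$, with readout $u'$. Then $u=O^*(\|y^k\|)=O^*(\|y^{k+r}\|)=O^*(u')$. On
line $(b',1)$ we obtain $u'z=\mu z_{n+r}+O^*(\delta_1u')$ with $\mu\in\{0,u\}$.
This contradicts Lemma~\ref{lem:line}(v).

(c) The bracket in \eqref{eq:g} is at most $O^*(\tau\delta u)-\delta u/2<0$.
\end{proof}

\subsection{A flag guarantees an exact step}

Put $N=n+2$.

\begin{lemma}
\label{lem:step}
Suppose the flag switch of $(b,\sigma)$ fires at a late sweep $k$, with readout
$u$ and data $d$. Let $k'\leq\infty$ be the next sweep at which a flag switch
fires. In $(k,k']$, the only possible firing is by a label with bank $1-b$ at
sweep $k+N$. Moreover,
\begin{equation}
 y^{k+t}_{1-b,c}=\eta u\,(M_\sigma d)_c\,z_{t-2}
 \qquad(1\leq c\leq4,\ \ 2\leq t\leq k'-k).
 \label{eq:written}
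\end{equation}
In particular, if $k'<\infty$, then $k'=k+N$ and the data at $k'$ are exactly $M_\sigma d$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fire}(b), all writers vanish at $k\pm1$ and $k\pm2$. Thus
$v^k=0$ and
\begin{equation}
 y^k=u[d,z]_b+O^*(\delta_2u).
 \label{eq:sharp}
\end{equation}
Also $V=O^*(\delta_2u)\leq\delta_1u/2$. By Lemma~\ref{lem:fire}(c), the gates of
the data switch vanish, so its writers equal $u(M_\sigma d)_c\geq u/2$. At sweep
$k+1$, line $(1-b,c)$ receives the input $-\eta u(M_\sigma d)_c$. Its mass is only
$O^*(\delta_2u)=O^*(\tau\eta u)$, so Lemma~\ref{lem:line}(i) erases it. At sweep
$k+2$ it receives the opposite input. Hence \eqref{eq:written} holds for each
$t\geq2$ such that no label with bank $b$ fires in $(k,k+t)$.

The flag line $(b,0)$ receives no input during $(k,k']$. By \eqref{eq:sharp} and
Lemma~\ref{lem:line}(ii), its slow levels are empty from time $k+1$ on. For
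$3\leq t\leq k'-k$, parts (i) and (iv) of that lemma therefore give
\begin{equation}
 y^{k+t}_{b,0}=\varphi uz_{n+t}+O^*(\delta_2u\|G^{t-1}\|)
 =\varphi uz_{n+t}+O^*(\delta_2u\|z_{t-2}\|).
 \label{eq:oldflag}
\end{equation}
Suppose $k+t$ is the first sweep in $(k,k']$ at which a label with bank $b$
fires, and let $u'$ be its readout. Then $t\geq3$. Comparing \eqref{eq:shape}
with \eqref{eq:written} on line $(1-b,1)$ gives
$\eta u\|z_{t-2}\|=O^*(\delta_1u')$. Since $\delta_2\leq\eta$, the error in
\eqref{eq:oldflag} is $O^*(\delta_1u')$. Comparison on line $(b,0)$ now gives
\[
 z-(u/u')z_{n+t}=O^*(\delta_1/\varphi)=O^*(\tau),
\]
contrary to Lemma~\ref{lem:line}(v). Thus no label with bank $b$ fires in
$(k,k']$, and \eqref{eq:written} holds throughout.

If a label with bank $1-b$ fires at $k+t\leq k'$ with readout $u'$, then
$u'z=\eta uz_{t-2}+O^*(\delta_1u')$. Lemma~\ref{lem:line}(v) forces $t=N$.
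At that sweep \eqref{eq:written} gives $A_{1-b}(s^{k+N})=\eta uM_\sigma d$.
\end{proof}

\subsection{Finite runs give fast convergence}

By Lemmas~\ref{lem:fire}(a) and~\ref{lem:step}, the data at successive late flag
firings form a run. For the start $\xi(d^0)$ we have $s^1=[d^0,\dot z]_0$, so a
flag fires at sweep $1$ and this run begins at $d^0$. Under either hypothesis
for fast convergence in Proposition~\ref{prop:sim}, flags therefore fire only
finitely often.

The flag lines then eventually receive no input. By Lemma~\ref{lem:line}(iii),
their mass divided by $\lambda^k$ is bounded. Whenever a data switch fires,
\eqref{eq:shape} and $\delta_1=\tau\varphi$ show that a flag line has mass at least
$\varphi u\|z\|/2$, while $\|y^k\|=O(u)$. Thus $\|y^k\|/\lambda^k$ is bounded over
the firing sweeps. The mass at most doubles in each of the two sweeps after a
firing. At all other late sweeps no line receives input, so
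Lemma~\ref{lem:line}(iii) extends the bound to all $k$. By \eqref{eq:regular} and
Lemma~\ref{lem:realize}, $F(\xi^k)/\lambda^{2k}$ is bounded.

\subsection{An infinite exact run gives slow convergence}

Let $(d^j)$ be an infinite exact run, and start at $\xi(d^0)$. Put $k=1+jN$,
$u=\eta^j$, and $b=j\bmod2$. We claim that on bank $b$,
\[
 y^{k-1}=u[d^j,z_{n-1}]_b,\qquad y^k=u[d^j,z]_b,
\]
and that the other bank has mass at most $\tau^{57}u$ at both times. This holds
for $j=0$.

Assume it for $j$. Then $V_{b,\sigma_j}(s^k)\leq\delta_2u/2$. By
Lemma~\ref{lem:fire}(c) the flag writer is positive, and by part (b) it was zero
at $k-1$. It therefore equals $u$, and Lemma~\ref{lem:step} applies. Since
$\eta\varphi u=\tau^{56}u\geq2\tau^{57}u$, the target flag line is also erased,
and afterwards equals $\eta\varphi uz_{t-2}$ at time $k+t$. Nothing fires strictly
between $k$ and $k+N$. The mass left in bank $b$ at times $k+N-1$ and $k+N$ is thus
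$O(u2^m\lambda^{N-1})\leq\tau^{57}\eta u$, because $N\geq2^L/6$. This proves
the claim for $j+1$.

It follows that $\|y^{1+jN}\|\geq\eta^j\|z\|$. Since $F$ is positive definite,
the rate is at least
\[
 \eta^{2/N}\geq1-\frac{2\log(1/\eta)}N=1-O(L^42^{-L}).
\]
This completes the proof of Proposition~\ref{prop:sim}.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{From a Turing machine to a switched system}

We may assume that the machine makes at least one step on the blank tape. Let
its symbols be $0,\ldots,S-1$, and put $J=2S+1$ and $\pi_i(t)=(2i+1+t)/J$. The
intervals $\mathcal I_i=\pi_i([0,1])$ lie in $[1/J,1-1/J]$ and are at least $1/J$
apart. Encode a half-tape $i_1i_2\cdots$ by
$\lim_r\pi_{i_1}\circ\cdots\circ\pi_{i_r}(0)$, and the states by distinct rationals
in $[0,1]$. A configuration becomes $d=(1,1+q,1+t_-,1+t_+)$. Here $q$ encodes the
state, $t_-$ the tape left of the head, and $t_+$ the tape from the head rightward.

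Take one box for each state, left symbol $i$, and scanned symbol $j$ for which a
transition is defined. It fixes $q$ and requires $t_-\in\mathcal I_i$ and
$t_+\in\mathcal I_j$. If the transition writes $j'$, then $(t_-,t_+)$ is mapped to
\[
 \bigl(\pi_{j'}(t_-),\ \pi_j^{-1}(t_+)\bigr)\quad\text{or}\quad
 \bigl(\pi_i^{-1}(t_-),\ \pi_i\circ\pi_{j'}\circ\pi_j^{-1}(t_+)\bigr)
\]
for a right or left move, respectively, and $q$ is replaced by the code of the
new state. These affine maps define the $M_\sigma$. Choose $\gamma<1/(2J)$
smaller than half the distance between any two state codes.

The run from an encoded configuration is exact and follows the machine. The
blank initial configuration has a rational code $d^0$.

Conversely, consider any infinite run. Call $i$ the symbol \emph{read} from $t$
if $t$ is within $\gamma$ of $\mathcal I_i$. Equivalently, $t=\pi_i(t')$ with
$t'\in[-J\gamma,1+J\gamma]$. For such $t'$ and $r\geq1$, the symbol read from
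$\pi_{i_1}\circ\cdots\circ\pi_{i_r}(t')$ is $i_1$. Represent each tape coordinate
of the run in this form. Whenever its word $i_1\cdots i_r$ is empty, extend it by
the symbol read, and record that symbol as the next cell of the initial tape on
that side. The maps above act on these words exactly as the machine acts on its
tape. Filling unrecorded cells arbitrarily gives a configuration from which the
machine never halts. Thus a mortal machine has no infinite run, and any other
machine has an infinite exact run.

\subsection{From a quadratic form to an SVM dual}

Let $F(\xi)=\frac12\xi^\top Q\xi$ be given by Proposition~\ref{prop:sim}, and let
$\xi^0=\xi(d^0)$ correspond to the blank tape. Let $\mathcal S$ be the set of
feasible $\xi$ with $F(\xi)\leq F(\xi^0)+1$, and choose a rational $R$ exceeding
every $|\xi_i|$ on $\mathcal S$. Put $\bar x_i=R$ for free variables and
$\bar x_i=0$ for nonnegative ones. With $Q_-$ the lower triangular part of $Q$,
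including the diagonal, set
\[
 a'=\bm1-Q_-(\bar x+\xi^0),\qquad a''=\bm1-a'-Q\bar x .
\]
Add a first coordinate $x'$ and a last coordinate $x''$, restrict all coordinates
to $[0,C]$, and define
\[
 f(x',x,x'')=\tfrac12x^\top Qx+\frac{(x'a'+x''a'')^\top x}C
 +\frac{B\,(x'^2+x''^2)}{2C^2}-x'-\bm1^\top x-x'' .
\]
Choose a rational $B$ so large that the quadratic part is positive definite in
$(x'/C,x,x''/C)$. This choice does not depend on $C$. Then take a rational
$C>B+2R(1+\|a'\|+\|a''\|)$. The result is an SVM dual.

Whenever all entries of $x$ lie in $[0,2R]$, the derivatives in $x'$ and $x''$
are negative throughout $[0,C]$. An update of either coordinate then sets it to
$C$. When both equal $C$, the objective is $F(x-\bar x)$ plus a constant. Hence
$(C,\bar x,C)$ is the optimizer. Orbits of $F$ that start in $\mathcal S$ stay
there after each coordinate update, and $\bar x+\mathcal S$ is feasible. Sweeps
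from $(C,\bar x+\xi,C)$ with $\xi\in\mathcal S$ therefore reproduce the orbit of $\xi$.

Every SVM trajectory converges to the optimizer, so it eventually follows such an
orbit. Conversely, every orbit can be scaled into $\mathcal S$ without changing
its rate. Thus $\rho_*$ is the supremum of the orbit rates. From the zero start,
the first sweep sets $x'=C$. It then solves $Q_-x=\bm1-a'$ by forward
substitution, since the solution $\bar x+\xi^0$ is feasible. Finally it sets
$x''=C$. Thus $\rho(0)$ is the rate of the orbit of $\xi^0$.

The dimension satisfies $L\leq p=O(|\Sigma|L^3)$. Because $3\alpha<1$, we can
compute an arbitrarily large admissible $L$ for which the term $O(L^42^{-L})$ in
Proposition~\ref{prop:sim} is at most $\exp(-p^\alpha)$. The constants involved
depend only on the fixed $\eps$. All other steps, including finding $n$ and $z$,
use finitely many rational operations. Since $\lambda^2\leq\eps$,
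Proposition~\ref{prop:sim} gives (a) and (b). The final assertion follows from
Hooper's theorem and the undecidability of halting on the blank tape.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:positive}}
\label{app:positive}

Since $\chi_1<1$, all trajectories enter and remain in any given neighborhood of
$x_*$ after a uniformly bounded number of sweeps. In a small neighborhood, one
more sweep fixes each coordinate with $\nabla_if(x_*)\ne0$ at its bound. From then
on $\xi=x-x_*$ follows cyclic minimization of $E(\xi)=\xi^\top H\xi=2\Delta(x)$
over $K$. This map $\cC_K$ is continuous and positively homogeneous, and each of
its orbits occurs after scaling.

\paragraph{Multi-sweep bounds.}
Let $q>\rho_*$. Each unit vector $\xi\in K$ has a $k\geq1$ with
$E(\cC_K^k(\xi))<q^kE(\xi)$. By continuity and compactness, these $k$ can be
chosen bounded. Concatenating such blocks gives $\chi_k\leq Bq^k$ for some $B$
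and all $k$. Hence $\inf_k\chi_k^{1/k}\leq q$, which proves the first assertion.

\paragraph{The lower bound.}
Rescale so that $H=I+T+T^\top$ with $T$ strictly lower triangular; then
$\|T\|_2\leq p$. For $y=\cC_K(\xi)$ and $s=y-\xi$, coordinate optimality gives
\begin{equation}
 \|s\|_2^2\leq E(\xi)-E(y),\qquad (Hy)_i=(T^\top s)_i\quad\text{if }y_i\ne0,
 \label{eq:sweep}
\end{equation}
as in \citet[Appendix~A]{gladin2026}. Thus
$E(y)\leq p\|s\|_2\|y\|_2\leq p\|s\|_2\sqrt{E(y)/\nu}$. It follows that
$E(y)\leq(p^2/\nu)(E(\xi)-E(y))$. Since $\nu\leq1$, we obtain
$1-\rho_*\geq\nu/(2p^2)$.

\paragraph{The upper bound.}
Put $D=256p^2$. The principal submatrices of $H$ have at most $p2^p$ eigenvalues
in total. Hence there is $\mu\in[\nu,D^{p2^p}\nu]$ such that $(\mu,D\mu]$
contains none of them. We prove $1-\rho_*\leq16\mu$, and may assume $\mu<1/16$.

The set $\{\xi\in K\setminus\{0\}:E(\xi)\leq4\mu\|\xi\|_2^2\}$ is nonempty, and
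we claim that it is invariant. Take $\xi$ in it with $\|\xi\|_2=1$. By
\eqref{eq:sweep}, $\|y\|_2\geq1-\|s\|_2\geq1/2$. Expanding $y$ in eigenvectors of
the principal submatrix on its support, and using \eqref{eq:sweep}, gives
\[
 E(y)\leq\mu\|y\|_2^2+\frac{p^2\|s\|_2^2}{D\mu}.
\]
If $E(y)\leq2\mu\|y\|_2^2$, the claim holds. Otherwise $\|s\|_2\geq8\mu$, and
$E(y)\leq4\mu-\|s\|_2^2\leq4\mu(1-2\|s\|_2)\leq4\mu\|y\|_2^2$.

Take an orbit in this set and $q\in(\rho_*,1)$. Start it at an index maximizing
$E(\xi^k)q^{-k}$, so that $E_k:=E(\xi^k)\leq q^kE_0$ for all $k$. Summation by
parts gives $\sum_kq^{-k/2}(E_k-E_{k+1})\leq2E_0$. By \eqref{eq:sweep} and
Cauchy--Schwarz,
\[
 \|\xi^0\|_2^2\leq\Bigl(\sum_{k\geq0}\sqrt{E_k-E_{k+1}}\Bigr)^2
 \leq\frac{2E_0}{1-\sqrt q}\leq\frac{16\mu}{1-q}\,\|\xi^0\|_2^2 .
\]
Letting $q\downarrow\rho_*$ finishes the proof.
\hfill$\square$

\end{document}
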